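\documentclass[11pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hi}{\overline{y}}
\newcommand{\lo}{\underline{y}}

\begin{document}

\title{Ex Post Pareto Optimal Auctions\\ with Additive Valuations and Budget Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study randomized auctions for two or more agents with additive valuations and positive budgets. The auctions must be individually rational and incentive compatible in expectation, never pay an agent, and always end in a Pareto optimal outcome. They are known to exist for single-dimensional valuations, while the known impossibility for multi-dimensional valuations needs the stronger condition that the lottery itself is Pareto optimal. We determine for how many items there is an auction that works for all budgets. For \emph{two indivisible} items we give one for any number of agents and \emph{private} budgets. It extends to any number of indivisible items if no agent values more than two of them. For \emph{three indivisible} items there is none if one budget is at least $30$ times another. For \emph{nine indivisible} or \emph{two divisible} items there is none for any budgets. These impossibilities hold for \emph{public} budgets. Finally, if agent $i$ has public budget $b_i$ and may be paid up to $r_i$, then auctions with the remaining properties exist for every number of items if and only if $\sum_i b_i/(b_i+r_i)\le 1$.
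\end{abstract}

\section{Introduction}

When agents can pay whatever an item is worth to them, the Vickrey-Clarke-Groves mechanism allocates efficiently and makes truthful bidding a dominant strategy. Budget limits break this mechanism, and a basic question is what can replace it.

For identical items Dobzinski et al.~\cite{DLN} showed that an adaptation of Ausubel's clinching auction~\cite{Ausubel} is truthful and Pareto optimal when budgets are public. They also gave an impossibility result for deterministic mechanisms and private budgets. Bhattacharya et al.~\cite{BCMX} overcame it by randomization: their auction is truthful in expectation, and every outcome that it draws is Pareto optimal.

D\"utting, Henzinger, and Starnberger~\cite{DHS} asked how far randomization carries when the items are heterogeneous. They extended the guarantee of \cite{BCMX} to single-dimensional valuations. For multi-dimensional additive valuations they proved an impossibility theorem, already for two agents and two items.

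These two results concern different notions of efficiency. The mechanisms guarantee that the \emph{realized outcome} cannot be improved. The impossibility theorem assumes that the \emph{lottery} cannot be improved by another lottery, which allows one to replace the mechanism by its expectation and to argue about a deterministic mechanism. Under the first notion this reduction is not available, and it remained open whether randomization helps with multi-dimensional valuations. \emph{We show that it does, and we find the number of items at which it stops helping.}

\paragraph{Model.}
We sell $m$ items, all divisible or all indivisible, to $n\ge2$ agents. Each agent has private, additive, non-negative valuations and a positive budget, which is either public or private. A property of a randomized mechanism holds \emph{ex post} if the realized outcome has it, and \emph{ex interim} if it holds in expectation. We call a mechanism \emph{admissible} if it has the four properties achieved in \cite{BCMX,DHS}:
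(a)~individual rationality (IR) ex interim,
(b)~Pareto optimality (PO) ex post,
(c)~no positive transfers (NPT) ex post, and
(d)~incentive compatibility (IC) ex interim.

\paragraph{Results.}
(a) For \textbf{two indivisible items} we give an admissible mechanism for any number of agents and private budgets (Theorem~\ref{thm:positive}). It works for any number of indivisible items as long as each agent values at most two of them, and which two may be private. Thus the impossibility of \cite{DHS} fails for PO ex post on the very instances with indivisible items for which it was proved.

(b) For \textbf{two divisible items} there is no admissible mechanism, whatever the public budgets are. For \textbf{three indivisible items} there is none if one budget is at least $30$ times another, and for nine indivisible items there is none for any budgets (Theorem~\ref{thm:negative}). Hence an admissible mechanism for all additive valuations and all budgets exists exactly for one divisible item or at most two indivisible items (Corollary~\ref{cor:main}).

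(c) Unlike the impossibility of \cite{DHS}, these results use NPT, and they have to. We determine how large \textbf{positive transfers} must be to remove the obstruction. If agent $i$ has public budget $b_i$ and may receive up to $r_i$, then mechanisms with the other three properties exist for every number of items if and only if
\[
\sum_{i=1}^n \frac{b_i}{b_i+r_i}\le 1
\]
(Theorem~\ref{thm:rebates}). This is the condition under which a fair gamble can leave all agents but one without money. So when the number of items is unrestricted, no mechanism manages with smaller transfers than such a gamble.

\paragraph{Related Work.}
The closest work is \cite{DHS}. Earlier, Fiat et al.~\cite{Fiat} ruled out deterministic mechanisms for indivisible items with private interest sets. Further impossibility results for deterministic mechanisms appear in \cite{LaviMay,Colini,GMP,Le}. Positive results are known for single-dimensional agents with public budgets \cite{Fiat,Colini,GMP} and for unit-demand agents \cite{Aggarwal}.

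Our mechanism caps the bids. Capping bids at the budget is a familiar device (see, e.g., \cite{Le}); our caps are random and may exceed the budget. From \cite{BCMX} we take the idea of deterring exaggerated budgets by sometimes charging the whole reported budget.

Our negative results rest on the structure of IC mechanisms for two additive agents. In the deterministic case this structure was studied in \cite{CKV,DS}. Galichon~\cite{Galichon} observed that IC for two agents leads to Fritz John's ultrahyperbolic equation, and Lemma~\ref{lem:curl} is a version of this observation without smoothness assumptions. The limiting equations that we obtain at ties are those of Hamel~\cite{Hamel} for metrics whose geodesics are straight lines. Instances with many items for each pair of agents were used in the proof of the Nisan--Ronen conjecture~\cite{CKK}, and a linear lower bound for scheduling mechanisms that are truthful in expectation was recently obtained in \cite{ACKKS}. Our proofs do not use these scheduling results.

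\paragraph{Overview.}
Table~\ref{tab:overview} shows the resulting picture. A plus stands for a mechanism that handles private budgets. A minus means that no mechanism works for all public budgets. Circled entries are proved here.

\begin{table}[ht]
\centering\small
\caption{Randomized Mechanisms for Multi-Dimensional Additive Valuations that Satisfy IR and IC Ex Interim and NPT Ex Post}
\label{tab:overview}
\begin{tabular}{llcc}
\hline
items & Pareto optimality & $m=2$ & $m\ge3$\\
\hline
indivisible & ex interim & $-$ \cite{DHS} & $-$ \cite{DHS}\\
 & ex post & $\oplus$ & $\ominus$\\
divisible & ex interim & $-$ \cite{DHS} & $-$ \cite{DHS}\\
 & ex post & $\ominus$ & $\ominus$\\
\hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
(a) The mechanism runs one second-price auction per item, with a single random cap on all bids of an agent. It then moves each agent's payment to those realizations in which he might want to trade afterwards. The winning bids serve as prices that certify PO.

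(b) For the impossibility results we look at the allocations available to an agent when his valuation equals that of his competitor. We show that the jump in the allocation of an item at a tie does not depend on the value of the other items. If the mechanism is nearly efficient at small stakes, then the available allocations form a box with these jumps as side lengths. The budget bounds the jumps from above, and PO bounds them from below.

(c) For positive transfers we construct random instances in which, for any two agents, every IC mechanism treats two items almost alike although efficiency would split them. PO then rarely allows both agents to keep money, whereas IR requires each agent to keep money reasonably often.

\section{Problem Statement}

Let $N=\{1,\dots,n\}$ with $n\ge2$ be the agents and $M=\{1,\dots,m\}$ the items. Agent $i$ has valuations $v_i\in\reals_{\ge0}^m$ and a budget $0<b_i<\infty$. An outcome $(X,P)$ consists of fractions $X_{i,j}\ge0$ with $\sum_i X_{i,j}\le1$ and payments $P_i\in\reals$. For indivisible items $X_{i,j}\in\{0,1\}$. The utility of agent $i$ is $v_i\cdot X_i-P_i$ if $P_i\le b_i$, and $-\infty$ otherwise. The utility of the auctioneer is $\sum_iP_i$. We write $|\cdot|$ for the $\ell_1$-norm and $\one$ for the all-ones vector.

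A randomized mechanism is a Borel measurable map from reported types to distributions over outcomes. Public budgets cannot be misreported. We use capital letters for the realized outcome and $(x,p)$ for its expectation. The properties are as follows.

(a) \emph{IR ex interim:} For all truthful reports, all agents and the auctioneer have non-negative expected utility.

(b) \emph{PO ex post:} For all truthful reports, with probability one there is no other outcome that all agents and the auctioneer like at least as much and one of them likes strictly more. As in \cite{DLN,Fiat,DHS}, payments in the other outcome may be arbitrarily negative.

(c) \emph{NPT ex post:} For all reports, with probability one $P_i\ge0$ for all $i$.

(d) \emph{IC ex interim:} Whatever the others report, the truthful report maximizes an agent's expected utility.

A mechanism with all four properties is \emph{admissible}.

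\section{Two Indivisible Items}\label{sec:positive}

In this section the items are indivisible and budgets are private. We allow any number of items, but every type, true or reported, has a positive valuation for at most two of them. For $m=2$ this is no restriction.

\paragraph{The Random Cap Auction.}
(a) \emph{Caps.} Independently for each agent $i$, draw a cap $c_i\ge b_i/2$ with
\[
\Pr[c_i>s]=\min\{1,\,b_i/(2s)\}\qquad\text{for } s>0 .
\]
The bid of agent $i$ for item $j$ is $\min\{v_{i,j},c_i\}$. We ignore the null event that a cap equals a valuation or another cap.

(b) \emph{Allocation.} Each item goes to an agent with the highest positive bid, with ties broken by index. An item without a positive bid is not assigned.

(c) \emph{Payments.} Let $\pi_{i,j}$ be the highest bid for item $j$ among the agents other than $i$. Let $D_i$ be the set of items that $i$ would win if his own cap were removed. Neither depends on $c_i$, the set $D_i$ has at most two elements, and $i$ wins exactly the items $j\in D_i$ with $\pi_{i,j}<c_i$. Averaged over $c_i$, second-price auctions would charge him
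\[
t_i=\sum_{j\in D_i}\pi_{i,j}\Pr[c_i>\pi_{i,j}]=\sum_{j\in D_i}\min\{\pi_{i,j},\,b_i/2\}\le b_i .
\]
Call $j\in D_i$ \emph{expensive} if $\pi_{i,j}>b_i/2$. If there is exactly one expensive item $j$ and $c_i<\pi_{i,j}$, let $R_i=\max\{0,\,b_i-\pi_{i,j}+c_i\}$. In all other cases let $R_i=0$. Note that $R_i<b_i$. Let $\bar R_i$ be the expectation of $R_i$ over $c_i$, and put $\alpha_i=(t_i-\bar R_i)/(b_i-\bar R_i)$. Using a fresh coin, charge
\[
P_i=\begin{cases}
b_i&\text{with probability }\alpha_i/2,\\[2pt]
R_i+\dfrac{\alpha_i}{2-\alpha_i}\,(b_i-R_i)&\text{otherwise.}
\end{cases}
\]

The first lemma shows that these payments are well defined. It also shows that an agent who loses an item because of his cap has little money left.

\begin{lemma}\label{lem:payments}
Fix the reports and all caps except $c_i$. Then $0\le\alpha_i\le1$, and:
(a) $0\le P_i\le b_i$ and $\E[P_i]=t_i$;
(b) if $t_i>0$, then $P_i=b_i$ with positive probability;
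(c) if $j\in D_i$ and $c_i<\pi_{i,j}$, then $b_i-P_i<\pi_{i,j}-c_i$.
\end{lemma}
\begin{proof}
Scale money so that $b_i=1$. Then $c_i$ has density $1/(2c^2)$ on $[1/2,\infty)$. Suppose that there is exactly one expensive item, with competing bid $\pi$. If $\pi\le1$, then $\bar R_i<\Pr[c_i<\pi]\le1/2$. If $\pi>1$, then $1-\pi+c\le c/\pi$ for $c\le\pi$, and so
\[
\bar R_i\le\int_{1/2}^{\pi}\frac{c}{\pi}\cdot\frac{dc}{2c^2}=\frac{\ln(2\pi)}{2\pi}\le\frac1e .
\]
In both cases $\bar R_i<1/2\le t_i$. If the number of expensive items is not one, then $\bar R_i=0$. Hence $0\le\alpha_i\le1$, and $\alpha_i>0$ whenever $t_i>0$. This gives (b) and the bounds in (a). Given $c_i$, the expected payment is $R_i+\alpha_i(1-R_i)$, which averages to $t_i$.

In (c) the item $j$ is expensive because $c_i\ge1/2$. If there are two expensive items, then $t_i=\alpha_i=P_i=1$. If $j$ is the only one, then $\alpha_i>0$ and $P_i>R_i\ge1-\pi_{i,j}+c_i$.
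\end{proof}

\paragraph{Prices that Certify PO.}
Let $\Pi_j$ be the highest bid for item $j$ and let $S_i$ be the set of items that agent $i$ wins. For a set $T$ of items write $\Pi(T)$ and $v_i(T)$ for the corresponding sums. We show that at these prices no agent can afford an exchange that he strictly prefers.

\begin{lemma}\label{lem:prices}
If $v_i(T)-v_i(S_i)>\Pi(T)-\Pi(S_i)$, then $b_i-P_i<\Pi(T)-\Pi(S_i)$.
\end{lemma}
\begin{proof}
Every $l\in S_i$ has $\Pi_l=\min\{v_{i,l},c_i\}$. So the assumption implies that some $j\in T\setminus S_i$ has $v_{i,j}>\Pi_j$. For this item $\Pi_j=\pi_{i,j}$ and $j\in D_i$, and $c_i<\pi_{i,j}$ because $i$ does not win it. Agent $i$ values at most one item besides $j$. Hence $S_i$ has at most one element and $\Pi(S_i)\le c_i$. By Lemma~\ref{lem:payments}(c), $\Pi(T)-\Pi(S_i)\ge\pi_{i,j}-c_i>b_i-P_i$.
\end{proof}

\begin{theorem}\label{thm:positive}
For indivisible items, private positive budgets, and any number of additive agents who each value at most two items, the random cap auction is admissible.
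\end{theorem}
\begin{proof}
NPT and the rationality of the auctioneer follow from Lemma~\ref{lem:payments}(a).

For IR and IC fix the reports and caps of the agents other than $i$. Suppose that $i$ has type $(v_i,b_i)$ and reports $(v_i',b_i')$ with $b_i'\le b_i$, which leads to the set $D_i'$ and the cap $c_i'$. By Lemma~\ref{lem:payments}(a) his expected utility is
\begin{equation}\label{eq:utility}
\sum_{j\in D_i'}(v_{i,j}-\pi_{i,j})\Pr[c_i'>\pi_{i,j}].
\end{equation}
Under the truthful report the sum contains all positive terms and no negative term, and each probability is as large as $b_i'\le b_i$ allows. So the truthful utility is non-negative and no such report beats it.

Now let $b_i'>b_i$. If this report gives $t_i>0$ with positive probability over the other caps, then his expected utility is $-\infty$ by Lemma~\ref{lem:payments}(b). Otherwise he almost surely pays nothing and wins only items with $\pi_{i,j}=0$. The full value of these items is already contained in \eqref{eq:utility} for the truthful report. This proves IR and IC.

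For PO consider an outcome with bundles $T_i$ and payments $P_i+d_i$ in which nobody is worse off. Then $d_i\le v_i(T_i)-v_i(S_i)$ and $d_i\le b_i-P_i$ for all $i$, and $\sum_id_i\ge0$. By Lemma~\ref{lem:prices} we have $d_i\le\Pi(T_i)-\Pi(S_i)$, with strict inequality if agent $i$ is strictly better off. All items with a positive price are assigned in the auction, so $\sum_i(\Pi(T_i)-\Pi(S_i))\le0$. Hence $\sum_id_i=0$ and none of the inequalities is strict. Neither an agent nor the auctioneer gains.
\end{proof}

\section{Divisible Items and More Indivisible Items}\label{sec:negative}

In this section budgets are public. We first describe how IC mechanisms for two agents behave near ties. We then show that this behavior is incompatible with PO and the budget limits.

\paragraph{Partial Characterization of IC.}
Let $\Omega=(0,\infty)^m$. We write $v\in\Omega$ for the valuations of agent~1 and $w\in\Omega$ for those of agent~2. A \emph{two-agent rule} is a Borel map $x:\Omega\times\Omega\to[0,1]^m$ together with real payments $p_1,p_2$ such that assigning $x$ to agent~1 and $\one-x$ to agent~2 is IC for quasi-linear utilities.

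In such a rule the utility $U(v,w)=v\cdot x(v,w)-p_1(v,w)$ is convex in $v$, and $x(v,w)$ is a subgradient. In particular $x$ is \emph{monotone}: $(v'-v)\cdot(x(v',w)-x(v,w))\ge0$. It is convenient to measure $v$ relative to $w$, so we put $f(z,w)=x(w+z,w)$. Derivatives are taken in the sense of distributions, and no continuity is assumed.

\begin{lemma}\label{lem:curl}
Every two-agent rule satisfies, for all items $j$ and $l$,
\begin{equation}\label{eq:curl}
\partial_{z_l}f_j=\partial_{z_j}f_l,\qquad \partial_{w_l}f_j=\partial_{w_j}f_l,
\end{equation}
and consequently
\begin{equation}\label{eq:john}
\partial_{w_l}\partial_{z_j}f_j=\partial_{w_j}\partial_{z_l}f_j .
\end{equation}
\end{lemma}
\begin{proof}
For each $w$ the map $x(\cdot,w)$ is almost everywhere the gradient of a convex function. By Fubini's theorem $\partial_{v_l}x_j=\partial_{v_j}x_l$. The same argument for agent~2 gives $\partial_{w_l}x_j=\partial_{w_j}x_l$. The chain rule yields \eqref{eq:curl}, and by \eqref{eq:curl} both sides of \eqref{eq:john} equal $\partial_{w_j}\partial_{z_j}f_l$.
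\end{proof}

The \emph{tie set} $K(w)\subseteq[0,1]^m$ is the subdifferential of $U(\cdot,w)$ at $v=w$. It is compact and convex, and it determines the allocations close to the tie.

\begin{lemma}\label{lem:limit}
As $\epsilon\downarrow0$, every limit point of $x(w+\epsilon z,w)$ maximizes $z\cdot y$ over $y\in K(w)$.
\end{lemma}
\begin{proof}
The limit points lie in $K(w)$ because the subdifferential has a closed graph. Its monotonicity gives $z\cdot x(w+\epsilon z,w)\ge z\cdot y$ for all $y\in K(w)$.
\end{proof}

A two-agent rule is \emph{efficient at small stakes} if there is a constant $c$ such that $x_j(v,w)\ge1-c|v|$ whenever $v_j>w_j$, and $x_j(v,w)\le c|w|$ whenever $v_j<w_j$. These bounds say nothing when $|v|$ and $|w|$ are large. Nevertheless they force the rule to treat the items separately at ties of any size. We prove this in Appendix~\ref{app:box}.

\begin{proposition}\label{prop:box}
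For every two-agent rule that is efficient at small stakes there are measurable functions $J_1,\dots,J_m:(0,\infty)\to[0,1]$ such that for almost every $w\in\Omega$ the tie set is a box,
\[
K(w)=\prod_{j\in M}\,[\lo_j(w),\hi_j(w)],\qquad\text{with}\quad \hi_j(w)-\lo_j(w)=J_j(w_j).
\]
\end{proposition}

Suppose that $K(w)$ is a box and no coordinate of $z$ is zero. By Lemma~\ref{lem:limit}, $x_j(w+\epsilon z,w)$ then tends to $\hi_j(w)$ if $z_j>0$, and to $\lo_j(w)$ if $z_j<0$.

\paragraph{Bounds on the Jumps.}
Take an admissible mechanism. Let agents 1 and 2 have positive valuations for the items under consideration, and set all other valuations to zero. By PO these items go entirely to agents 1 and 2. Write $X_j$ for the fraction of item $j$ that agent~1 receives. By IR and NPT we have $0\le P_i\le b_i$ almost surely. So the expected allocation and payments form a two-agent rule.

\begin{lemma}\label{lem:bounds}
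This rule is efficient at small stakes. For almost every $w$ and every $j$,
\begin{align}
\lo_j(w)&\le |w|/b_2,\label{eq:low}\\
J_j(w_j)&\ge 1-w_j/b_1-w_j/b_2,\label{eq:jump}\\
\textstyle\sum_l w_lJ_l(w_l)&\le b_1.\label{eq:budget}
\end{align}
\end{lemma}
\begin{proof}
Let $v_j>w_j$. If $X_j<1$, then $P_1>b_1-w_j$, since otherwise agent~1 could buy the rest of item $j$ at agent~2's valuation. This event has probability at least $1-x_j$. NPT and IR therefore give
\[
(1-x_j)(b_1-w_j)\le p_1\le v\cdot x\le|v|-(1-x_j)v_j ,
\]
and so $x_j\ge1-|v|/b_1$. By symmetry, $x_j\le|w|/b_2$ if $v_j<w_j$. Thus Proposition~\ref{prop:box} applies. Passing to the tie gives \eqref{eq:low} and $J_j(w_j)\ge1-|w|/b_1-|w|/b_2$ for almost every $w$. Letting the other coordinates of $w$ tend to zero gives \eqref{eq:jump}.

For \eqref{eq:budget} let $v^{\pm}=w\pm\epsilon\one$. Type $v^-$ does not gain by reporting $v^+$, so
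\[
b_1\ge p_1(v^+,w)-p_1(v^-,w)\ge v^-\cdot\bigl(x(v^+,w)-x(v^-,w)\bigr).
\]
As $\epsilon\downarrow0$ the right-hand side tends to $\sum_lw_lJ_l(w_l)$.
\end{proof}

\paragraph{Impossibility Results.}
With many items the last two bounds contradict each other directly. With few items we also use that a PO outcome leaves no profitable exchange of items.

\begin{theorem}\label{thm:negative}
For $n\ge2$ agents with additive valuations and public positive budgets there is no admissible mechanism in any of the following cases:

(a) there are at least two divisible items;

(b) there are at least three indivisible items, and some budget is at least $30$ times another;

(c) there are at least nine indivisible items.
\end{theorem}
\begin{proof}
Suppose that there is one. By setting valuations to zero we may assume that there are two agents and exactly two, three, or nine items. Scale money so that $b_1=1\le b_2$, with $b_2\ge30$ in case (b).

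(a) Let $v_j/w_j>v_l/w_l$. Suppose that $X_j<1$ and $X_l>0$. For small $a>0$ agent~1 can then take a fraction $a/w_j$ of item $j$ from agent~2 in return for a fraction $a/w_l$ of item $l$. Agent~2 is indifferent and agent~1 gains. So PO implies $X_j\ge X_l$, and hence $x_j\ge x_l$.

Apply this to $v=w+\epsilon z$. Among the vectors $z$ with two positive coordinates both orders of $z_1/w_1$ and $z_2/w_2$ occur, so $\hi_1(w)=\hi_2(w)$. The vectors with two negative coordinates give $\lo_1(w)=\lo_2(w)$. Thus $J_1(w_1)=J_2(w_2)$ for almost every $w$, and both functions are almost everywhere equal to the same constant. By \eqref{eq:jump} this constant is $1$. Now \eqref{eq:budget} says that $w_1+w_2\le1$ for almost every $w\in\Omega$, which is false.

(b) Let $\gamma>0$ be small, and consider $w$ with
\[
1/2<w_2<w_1<1/2+\gamma\qquad\text{and}\qquad 1-\gamma<w_3<1 .
\]
Let $v=w+\epsilon\,(1,2,4)$. By NPT, IR, and Markov's inequality, the event $P_2>b_2-|w|$ has probability at most $|w|/(b_2-|w|)\le1/14+O(\gamma)$.

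Outside this event agent~1 cannot hold the bundle $\{1\}$. He could exchange it for $\{2\}$ and a transfer of $w_1-w_2$ from agent~2, which leaves agent~2 indifferent and gains him $\epsilon$. Nor can he hold $\{1,2\}$, which he could likewise exchange for $\{3\}$ and a transfer of $w_1+w_2-w_3$. So outside the event he holds item~3 whenever he holds item~1. Letting $\epsilon\downarrow0$ gives $\hi_3(w)\ge\hi_1(w)-1/14-O(\gamma)$.

Since $\hi_1(w)\ge J_1(w_1)$, the bounds \eqref{eq:jump} and \eqref{eq:low} yield
\[
J_3(w_3)=\hi_3(w)-\lo_3(w)\ge\Bigl(\frac12-\frac1{60}\Bigr)-\frac1{14}-\frac1{15}-O(\gamma)=\frac{29}{84}-O(\gamma)
\]
for almost every $w_3\in(1-\gamma,1)$. Renaming the items gives the same bound for $J_1$ and $J_2$. Then \eqref{eq:budget} on $(1-\gamma,1)^3$ gives $29/28-O(\gamma)\le1$, which is false for small $\gamma$.

(c) By \eqref{eq:jump} we have $J_j(w_j)\ge1-2w_j$. So for almost every $w\in(1/4-\gamma,1/4)^9$ the left-hand side of \eqref{eq:budget} is at least $9/8-O(\gamma)$, a contradiction.
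\end{proof}

For a single divisible item, Bhattacharya et al.~\cite[Theorem~2.4]{BCMX} give an admissible mechanism for private budgets. Together with Theorems~\ref{thm:positive} and~\ref{thm:negative} this gives the following.

\begin{corollary}\label{cor:main}
Let $n\ge2$. An admissible mechanism for all additive valuations and all positive budgets exists if and only if there is one divisible item or there are at most two indivisible items. This holds both for public and for private budgets.
\end{corollary}

\section{Positive Transfers}\label{sec:rebates}

We now relax NPT. Given $r\in\reals_{\ge0}^n$, a mechanism has \emph{transfers bounded by $r$} if for all reports $P_i\ge-r_i$ for all $i$ with probability one. We show that there is a sharp threshold for $r$.

\paragraph{Instances on Which Every Rule Is Flat.}
With more than two agents, the way in which two of them share their items may depend on the reports of all the others. We therefore need a single random instance that is hard for all two-agent rules at once. It is constructed in Appendix~\ref{app:flat}.

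\begin{proposition}\label{prop:flat}
For all $C>0$ and $0<\eta\le1$ there are a number of items $m$ and a random tuple $(v,w,j,l)\in\Omega\times\Omega\times M\times M$ with the following properties.

(a) We always have $|v|,|w|\le\eta$, and $(v_j,w_j,v_l,w_l)$ lies in a fixed compact set of positive vectors with $v_j>w_j$ and $v_l<w_l$.

(b) Every two-agent rule in which $p_1$ takes values in an interval of length $C$ satisfies $\E[x_j(v,w)-x_l(v,w)]\le\eta$.
\end{proposition}

\paragraph{The Threshold.}
At small stakes IR forces agent $i$ to keep some money with probability about $b_i/(b_i+r_i)$ or more. On the instances above PO forces these events to be almost disjoint.

\begin{theorem}\label{thm:rebates}
Fix $n\ge2$, public positive budgets $b$, and $r\in\reals_{\ge0}^n$, and let the items be either all divisible or all indivisible. Mechanisms for additive valuations that are IR ex interim, PO ex post, and IC ex interim and have transfers bounded by $r$ exist for every number of items if and only if
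\[
\sum_{i\in N}\frac{b_i}{b_i+r_i}\le1 .
\]
\end{theorem}
\begin{proof}
Suppose that the inequality holds. Choose probabilities $q_i\ge b_i/(b_i+r_i)$ that sum to one, and draw a winner according to them. A winner $i$ receives $b_i(1-q_i)/q_i\le r_i$, and every other agent pays his budget. Order the agents with the winner first and the others by index. Give each item to the first agent who reports a positive valuation for it.

All expected payments are zero regardless of the reports, so this mechanism is IR and IC. For PO consider an outcome in which nobody is worse off. The losers cannot pay more, so the winner cannot pay less. He already has all items that he values, so he keeps them and pays the same. Hence all payments are unchanged. Going through the order, each agent must keep his items, and all other items that he values are kept by his predecessors. So nobody gains.

Conversely, suppose that mechanisms exist for every number of items. We begin with divisible items. Let $C=1+\max_i(b_i+r_i)$, and let $\eta$ be so small that $\tau=n\eta$ is below $1$ and below every $b_i/2$. For every pair of agents $i<k$ create a separate pool of items that only $i$ and $k$ value. Draw their valuations for this pool as in Proposition~\ref{prop:flat}, with $i$ as agent~1, independently for all pools. The total valuation of each agent is at most $\tau$. Run the mechanism on this random instance, and let $A_i$ be the event $P_i\le b_i-\tau$. By IR,
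\[
\tau\ge\E[P_i]\ge(1-\Pr[A_i])(b_i-\tau)-\Pr[A_i]\,r_i,
\qquad\text{so}\qquad
\Pr[A_i]\ge\frac{b_i-2\tau}{b_i+r_i-\tau}.
\]

Now fix a pair $i<k$ and the valuations for all other pools. For all positive valuations of $i$ and $k$ for their own pool, PO assigns this pool entirely to them. Subtract from their expected payments the expected value that they obtain from the other pools. This gives a two-agent rule on the pool in which the payment of $i$ lies in $[-r_i-\tau,b_i]$. By Proposition~\ref{prop:flat} and the independence of the pools, the fractions of the two designated items that $i$ receives satisfy $\E[X_j-X_l]\le\eta$.

Since $v_j/w_j>1>v_l/w_l$, the exchange in the proof of Theorem~\ref{thm:negative}(a) shows that $X_j\ge X_l$ almost surely. On $A_i\cap A_k$ each of the two agents can buy any item at the other's valuation, so PO gives $X_j=1$ and $X_l=0$. Hence $\Pr[A_i\cap A_k]\le\eta$, and
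\[
1\ge\sum_i\Pr[A_i]-\sum_{i<k}\Pr[A_i\cap A_k]\ge\sum_i\frac{b_i-2\tau}{b_i+r_i-\tau}-\binom n2\eta .
\]
Letting $\eta\downarrow0$ proves the inequality.

For indivisible items replace each item by $Q$ copies, each worth a $1/Q$ share of it, and let $X_j$ be the fraction of the copies of $j$ that $i$ receives. Only the exchange argument changes. If $X_j<X_l-\eta$, then $k$ holds more than an $\eta$ fraction of item $j$ and $i$ holds more than an $\eta$ fraction of item $l$. The exchanges of fractions below $\eta$ that strictly benefit both agents form a non-empty open set. By the compactness in Proposition~\ref{prop:flat}(a), for large $Q$ this set always contains an exchange of whole copies. So $X_j\ge X_l-\eta$ almost surely and $\Pr[A_i\cap A_k]\le2\eta$, which suffices.
\end{proof}

If transfers are not bounded in advance, the gamble also works for private budgets, and the payments can always sum to zero. Order the agents by independent exponential times with rates $b_i$. Let the first agent collect the budgets of all others, and assign the items along this order as above. Agent $i$ is first with probability $b_i/\sum_kb_k$, so his expected payment is zero. He receives an item $j$ that he values with probability $b_i/\sum_{k:v_{k,j}>0}b_k$, which is non-decreasing in $b_i$. An exaggerated budget is charged with positive probability. So this mechanism is IR and IC ex interim, and it is PO ex post by the same argument as before.

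\section{Conclusion and Future Work}

For additive valuations we have determined how far the guarantee of \cite{BCMX,DHS} extends when all budgets have to be handled. It covers two indivisible items, and it covers neither three indivisible nor two divisible items. Restoring it for every number of items takes positive transfers as large as those of a gamble that leaves only one agent with money. Two finer questions remain open. We do not know whether admissible mechanisms exist for three to eight indivisible items when the public budgets are close to each other. We also do not know the smallest sufficient transfers for a fixed number of items.

\appendix

\section{Proof of Proposition~\ref{prop:box}}\label{app:box}

In both appendices $\chi:\reals\to[0,1]$ is a fixed smooth function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

The proof has five parts. In (a) we pass to the limit at ties, and in (b) we show that the jump of an item does not depend on the value of the other items. In (c) we relate the tie sets at two different valuations. In (d) we move one of these valuations to the boundary of $\Omega$, and in (e) we find the corners of the box.

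\paragraph{(a) The limit rule.}
For $z\in\reals^m$ and $w\in\Omega$ let $y_j(z,w)=\limsup_{k\to\infty}f_j(z/k,w)$, where $k$ ranges over the integers. This is a Borel function with values in $[0,1]$, and it is non-decreasing in $z_j$. For each $w$ and almost every $z$, the maximizer of $z\cdot y$ over $K(w)$ is unique. By Lemma~\ref{lem:limit} and Fubini's theorem, $f(z/k,w)$ therefore converges on a Borel set of full measure, and on this set $y(z,w)$ maximizes $z\cdot y$ over $K(w)$.

The functions $f(z/k,w)$ satisfy \eqref{eq:curl}. By bounded convergence $y$ satisfies \eqref{eq:curl} and \eqref{eq:john} on $\reals^m\times\Omega$. Moreover, for each $\lambda>0$ we have $y(\lambda z,w)=y(z,w)$ almost everywhere, and so
\begin{equation}\label{eq:euler}
\sum_lz_l\,\partial_{z_l}y=0 .
\end{equation}

\paragraph{(b) Jumps.}
Let $J_j(z_{-j},w)$ be the right limit minus the left limit of $y_j$ at $z_j=0$. For $l\ne j$, apply equation \eqref{eq:john} for $y$ to a test function $\chi(z_j/\rho)\,\varphi(z_{-j},w)$. This gives
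\[
\int y_j\,\rho^{-1}\chi'(z_j/\rho)\,\partial_{w_l}\varphi=\int y_j\,\chi(z_j/\rho)\,\partial_{w_j}\partial_{z_l}\varphi .
\]
As $\rho\downarrow0$ the left-hand side tends to $-\int J_j\,\partial_{w_l}\varphi$, and the right-hand side is $O(\rho)$. So $\partial_{w_l}J_j=0$. Up to a null set, $J_j$ depends only on $(z_{-j},w_j)$.

Efficiency at small stakes gives $J_j\ge1-2c|w|$. Letting $w_{-j}$ tend to zero improves this to $J_j\ge1-2cw_j$ almost everywhere. Since $y_j$ is non-decreasing in $z_j$ and lies in $[0,1]$, almost everywhere
\begin{equation}\label{eq:face}
y_j(z,w)\ge1-2cw_j\ \text{ if }z_j>0,\qquad y_j(z,w)\le2cw_j\ \text{ if }z_j<0 .
\end{equation}

\paragraph{(c) An identity between two ties.}
Fix items $j,k$ and let $T=\partial_{z_k}y_j$. By \eqref{eq:curl} and \eqref{eq:euler},
\[
\sum_lz_l\,\partial_{w_l}T=\sum_lz_l\,\partial_{w_j}\partial_{z_k}y_l=\partial_{w_j}\sum_lz_l\,\partial_{z_l}y_k=0 .
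\]
For $s\in[0,1]$ consider the invertible linear map $\Lambda_s(a,w)=(w-a,\ a+s(w-a))$. It sends $\Omega\times\Omega$ into $\reals^m\times\Omega$. The derivative of the distribution $T\circ\Lambda_s$ with respect to $s$ is $(\sum_lz_l\partial_{w_l}T)\circ\Lambda_s=0$. Hence $T\circ\Lambda_1=T\circ\Lambda_0$. As $k$ was arbitrary, this says
\begin{equation}\label{eq:twopoint}
\nabla_a\bigl[y_j(w-a,w)\bigr]=-\nabla_w\bigl[y_j(w-a,a)\bigr]\qquad\text{on }\Omega\times\Omega .
\end{equation}

\paragraph{(d) Moving one tie to the boundary.}
For a test function $\varphi$ on $\Omega$ let $F_j(a)=\int\varphi(w)\,y_j(w-a,w)\,dw$. By \eqref{eq:twopoint} and $\int\nabla\varphi=0$,
\[
\nabla F_j(a)=\int\nabla\varphi(w)\,\bigl(y_j(w-a,a)-1\bigr)\,dw .
\]
This gradient is bounded. So $F_j$ agrees almost everywhere with a Lipschitz function on the closed orthant $\overline\Omega$. If $a_j$ is smaller than $w_j$ throughout the support of $\varphi$, then the gradient is $O(a_j)$ by \eqref{eq:face}. The Lipschitz function is therefore constant on the face $\{a_j=0\}$.

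Take a countable family of test functions that is dense in $L^1(\Omega)$. For almost every $a$, all corresponding functions $F_j$ agree at $a$ with their Lipschitz versions, and $y(w-a,w)$ maximizes $(w-a)\cdot y$ over $K(w)$ for almost every $w$. Given any $a\in\overline\Omega$, choose such points $a^1,a^2,\dots$ converging to $a$. The functions $w\mapsto y(w-a^k,w)$ then converge weak-$*$ in $L^\infty(\Omega)$ to a limit $Y(a,\cdot)$ that does not depend on the sequence. It has two properties:

(i) If $a_j=0$, then $Y_j(a,w)=Y_j(0,w)$ for almost every $w$.

(ii) For almost every $w$, the point $Y(a,w)$ lies in $K(w)$ and maximizes $(w-a)\cdot y$ over it.

Property (i) is the constancy on the face. For (ii), note that $y(w-a^k,w)$ lies in $K(w)$ and misses the maximum of $(w-a)\cdot y$ by at most $|a^k-a|$. By Mazur's lemma, on each bounded subset of $\Omega$ suitable convex combinations of tails of this sequence converge to $Y(a,w)$ almost everywhere. Since $K(w)$ is closed and convex, (ii) follows.

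\paragraph{(e) The corners.}
Let $\hi_j(w)$ and $\lo_j(w)$ be the largest and the smallest $j$-th coordinate in $K(w)$. For almost every $w$, properties (i) and (ii) hold for all rational $a\in\overline\Omega$ simultaneously. Fix such a $w$.

Take rational points $a$ with $a_j=0$ and $a_{-j}\to w_{-j}$. Then $w-a$ tends to a positive multiple of the $j$-th unit vector. By (ii), $Y_j(a,w)\to\hi_j(w)$, and so by (i), $Y_j(0,w)=\hi_j(w)$. This holds for every $j$. Hence the vector $\hi(w)=Y(0,w)$ lies in $K(w)$.

The function $\one-y(-z,w)$ also satisfies \eqref{eq:curl}, \eqref{eq:euler}, and \eqref{eq:face}, and almost everywhere it maximizes $z\cdot y$ over $\one-K(w)$. Nothing else has been used since part (b). So the same argument shows that $\lo(w)\in K(w)$ for almost every $w$.

Finally let $S\subseteq M$. For an integer $k$ let $a_j=0$ for $j\in S$ and $a_j=k$ for $j\notin S$. Let $y^*\in K(w)$ be a limit point of $Y(a,w)$ as $k\to\infty$. By (i), $y^*_j=\hi_j(w)$ for $j\in S$. By (ii), $y^*$ minimizes $\sum_{j\notin S}y_j$ over $K(w)$. Since $\lo(w)\in K(w)$, this forces $y^*_j=\lo_j(w)$ for $j\notin S$.

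So the convex set $K(w)$ contains all corners of its bounding box, and it equals this box. The jump $J_j$ from part (b) is then $\hi_j(w)-\lo_j(w)$ for almost every $(z_{-j},w)$. It does not depend on $z_{-j}$, and by (b) it is almost everywhere a function of $w_j$ alone. \qed

\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

We use $m=2L$ items, grouped into $L$ blocks of two. The designated items will form one random block, and all other blocks will have tiny valuations. In (a)--(c) we show that the allocation of this block hardly reacts when agent~1 scales both of its valuations across a tie. In (d) we deduce that it also hardly reacts when he raises one valuation and lowers the other.

Let $\omega=\eta/4$ and $u(t)=(t,1-t)$ for $t\in[1/4,3/4]$. Fix a smooth probability density $\sigma$ supported in the interior of $\{s\,u(t):\omega/2\le s\le\omega,\ 1/4\le t\le3/4\}$. We choose the remaining parameters in the order $s_0,L,\delta,\rho,\epsilon$, subject to
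\[
s_0<\omega/4,\qquad L\ge2(C+1)/s_0^2,\qquad 12L^2\delta\le s_0,\qquad\rho\le\delta/4,\qquad\epsilon\le s_0\rho .
\]
Both $s_0$ and $\rho$ will be taken sufficiently small. Constants in $O(\rho)$ may depend on the parameters chosen before $\rho$, and constants in $O(s_0)$ only on $\eta$. No constant depends on the rule.

\paragraph{(a) Treating blocks as items.}
Fix $t_1,\dots,t_L\in[1/4,3/4]$. In block $B$ give agent~2 the valuations $s_B\,u(t_B)$ and agent~1 the valuations $(s_B+\zeta_B)\,u(t_B)$. Let $\xi_B(\zeta,s)$ be the inner product of $u(t_B)$ with agent~1's allocation in block $B$. Then $\xi$ is a two-agent rule on $L$ items with the same payments, where $(\zeta,s)$ plays the role of $(z,w)$.

Let $\kappa$ be a smooth probability density with compact support in $(0,\delta)$, and put
\[
\varphi(\zeta)=\prod_{B<L}\kappa(\zeta_{B+1}-\zeta_B-\delta).
\]
This function is constant along $\one$. Its restriction $\varphi_B$ to $\{\zeta_B=0\}$ is a probability density for $\zeta_{-B}$. For a smooth, compactly supported probability density $\psi$ on $(3L\delta,\infty)^L$ define
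\[
I_B(\psi)=\bigl\langle\partial_{\zeta_B}\xi_B,\ \chi(\zeta_B/\rho)\,\varphi_B(\zeta_{-B})\,\psi(s)\bigr\rangle .
\]
On the support of this test function $\zeta\in(-2L\delta,2L\delta)^L$, so all valuations are positive. As $\xi_B$ is non-decreasing in $\zeta_B$, the number $I_B(\psi)$ is at least the average of $\xi_B|_{\zeta_B=\rho}-\xi_B|_{\zeta_B=-\rho}$ under $\varphi_B\psi$.

For $a\in[s_0,\omega]$ we compare the densities
\[
\psi^a(s)=\prod_{B'}\kappa(s_{B'}-a)\qquad\text{and}\qquad\psi^a_B(s)=\kappa(s_B-a)\prod_{B'\ne B}\kappa(s_{B'}-3L\delta).
\]
Under the first all blocks are worth about $a$. Under the second only block $B$ is. All estimates below are uniform in $a$ and $t$.

\paragraph{(b) When all blocks are valuable.}
Let $g=\sum_B\xi_B$ and $D=\sum_B\partial_{\zeta_B}$. We claim that
\begin{equation}\label{eq:dense}
\bigl\langle Dg,\ \chi(\zeta_B/\rho)\,\varphi\,\psi^a\bigr\rangle=I_B(\psi^a)+O(\rho).
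\end{equation}
Indeed, $Dg$ is the sum of all terms $\partial_{\zeta_{B'}}\xi_{B''}$. By \eqref{eq:curl}, every term other than $\partial_{\zeta_B}\xi_B$ can be written as a derivative in a coordinate other than $\zeta_B$. Moving this derivative to the test function leaves a bounded integrand on a set of volume $O(\rho)$. In the remaining term we may replace $\varphi$ by $\varphi_B$. The two differ by $O(\rho)$ for $|\zeta_B|\le2\rho$, and $\xi_B$ has variation at most $1$ in $\zeta_B$. This proves \eqref{eq:dense}.

On the support of $\varphi$ the coordinates of $\zeta$ are more than $\delta\ge4\rho$ apart, so $\sum_B\chi(\zeta_B/\rho)\le1$. By monotonicity $g$ is non-decreasing along $\one$. Hence the sum over $B$ of the left-hand sides of \eqref{eq:dense} is at most the largest increase of $g$ along a segment parallel to $\one$ in $[-2L\delta,2L\delta]^L$, with $s\in(a,a+\delta)^L$.

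Let $G$ be the increase along such a segment. At its lower end agent~1 values every block within $3L\delta$ of $a$. This type does not gain by reporting the upper end, so the payment rises by at least $aG-3L^2\delta$. Thus $G\le(C+1)/s_0$, and
\begin{equation}\label{eq:sum}
\frac1L\sum_BI_B(\psi^a)\le\frac{C+1}{Ls_0}+O(\rho)\le\frac{s_0}2+O(\rho).
\end{equation}

\paragraph{(c) When only one block is valuable.}
Changing one factor at a time, we can write $\psi^a-\psi^a_B=\sum_{B'\ne B}\partial_{s_{B'}}\theta_{B'}$ with test functions $\theta_{B'}$ on $(3L\delta,\omega+\delta)^L$ whose first derivatives are bounded uniformly in $a$. By \eqref{eq:john},
\[
I_B(\psi^a)-I_B(\psi^a_B)=-\sum_{B'\ne B}\int\xi_B\,\chi(\zeta_B/\rho)\,\partial_{\zeta_{B'}}\varphi_B\;\partial_{s_B}\theta_{B'}=O(\rho).
\]
With \eqref{eq:sum} we obtain, for sufficiently small $\rho$,
\begin{equation}\label{eq:sparse}
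\frac1L\sum_BI_B(\psi^a_B)\le s_0 .
\end{equation}

Draw a random \emph{background} as follows. Choose a block $B$ uniformly and draw $\zeta_{-B}$ from $\varphi_B$. Independently for each $B'\ne B$, draw $t_{B'}$ uniformly from $[1/4,3/4]$ and $s_{B'}-3L\delta$ from $\kappa$. This fixes positive valuations outside block $B$, of total at most $6L^2\delta\le\eta/2$ for each agent.

For $v,w\in(0,\infty)^2$ let $\bar x(v,w)\in[0,1]^2$ be agent~1's allocation in block $B$ when the valuations in this block are $v$ and $w$, averaged over the background. The map $\bar x$ is monotone and satisfies the equations of Lemma~\ref{lem:curl}, because this is true for each background. Put
\[
\Delta(s,t)=u\cdot\bigl(\bar x((s+\rho)u,\,su)-\bar x((s-\rho)u,\,su)\bigr)\ge0,\qquad u=u(t).
\]
Average \eqref{eq:sparse} over independent uniform $t_1,\dots,t_L$ and integrate over $a\in[s_0,\omega]$. Since $\int_{s_0}^{\omega}\kappa(s-a)\,da=1$ for $s\in[2s_0,\omega]$, we get
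\begin{equation}\label{eq:radial}
\E_t\int_{2s_0}^{\omega}\Delta(s,t)\,ds\le s_0 .
\end{equation}

\paragraph{(d) Raising one valuation and lowering the other.}
Let $e$ be uniform in the square of side $\epsilon$ centered at $(\epsilon,-\epsilon)$. For $w\in(2\epsilon,\infty)^2$ define
\[
Z(w)=\E_e\bigl[\bar x(w+e,w)-\bar x(w-e,w)\bigr].
\]
By the second equation in \eqref{eq:curl} the bounded field $Z$ is curl-free. So $Z=\nabla\Psi$ for a function $\Psi$ that is $1$-Lipschitz in the $\ell_1$-norm. Normalize it by $\Psi(s_0,s_0)=0$.

Let $w=su$ with $u=u(t)$ and $s\ge2s_0$. Since $|e|\le3\epsilon$, monotonicity gives
\[
u\cdot\bar x(w-\rho u,w)-3\epsilon/\rho\ \le\ u\cdot\bar x(w\pm e,w)\ \le\ u\cdot\bar x(w+\rho u,w)+3\epsilon/\rho .
\]
Hence $|u\cdot Z(su)|\le\Delta(s,t)+6s_0$. We also have $|\Psi(2s_0u)|\le s_0$. Integrating along rays and using \eqref{eq:radial} gives $\E_t|\Psi(s\,u(t))|\le8s_0$ for all $s\in[2s_0,\omega]$. Therefore
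\[
\int\sigma\,(Z_1-Z_2)=-\int\Psi\,(\partial_1\sigma-\partial_2\sigma)=O(s_0).
\]

We can now define the random tuple. Draw the background and $e$, and draw agent~2's valuations in block $B$ from $\sigma$. With probability $1/2$, add $e$ to these valuations to obtain agent~1's valuations in the block, and let $j$ be its first and $l$ its second item. Otherwise subtract $e$ and exchange the roles of the two items. Property (a) holds by construction. Finally,
\[
\E[x_j(v,w)-x_l(v,w)]=\frac12\int\sigma\,(Z_1-Z_2)=O(s_0),
\]
which is at most $\eta$ for sufficiently small $s_0$. \qed

\end{document}
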